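# Conditionally tight bounds for policies of polylogarithmic depth in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adaptive linear optimization with non-negative costs, non-negative right hand sides of which $k$ are uncertain, and constraint matrices of arbitrary sign. Bertsimas and Goyal showed that affine policies can lose a factor of nearly $\sqrt k$, and asked what richer policies achieve. We consider all *parallel* policies: those that can be evaluated, after unlimited offline computation, by a circuit whose depth is polylogarithmic in the size $N$ of the instance. They include polynomial and piecewise affine rules and shallow neural networks of polynomial size. For budget uncertainty sets we prove that there is a parallel policy with ratio $O((k\log N)^{1/3})$, where the previous guarantee was $O(\sqrt k)$. Assuming that some polynomial-time problem has no circuits of polylogarithmic depth, we determine the best exponent of $k$ for three families of uncertainty sets. It is $1/3$ for budget sets, in the worst case over the budget. It is $(p-1)/p^2$ for the non-negative part of the $\ell_p$ ball, $1<p<\infty$. It is $1/2$ for polytopes given by extended formulations. The hard instances have size quasi-polynomial in $k$. The assumption is necessary: if it is false, parallel policies achieve ratio 2 on all three families.

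**Keywords** Robust optimization · Decision rules · Circuit depth

**Mathematics Subject Classification** 90C17 · 90C60 · 68Q17

## 1 Introduction

In this paper, we ask how well an adaptive optimization problem can be solved by an explicit decision rule. Such a rule is designed offline and then evaluated once the uncertainty is revealed. Affine rules [3] are the standard choice. Polynomial rules [6], piecewise affine rules [1, 2] and lifted rules [11] have been proposed to improve on them. Each class has so far been analyzed separately. We give bounds that apply to all of them at once.

We work with the following problem, $\Pi_{Adapt}(\mathcal U)$, which has $m$ constraints and $k\le m$ uncertain right hand sides.

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\ & c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
& A_1x+B_1y(b)\ge b,\quad A_2x+B_2y(b)\ge b^0,\quad \forall b\in\mathcal U,\\
& x\in\mathbb R^{n_1}_+,\quad y(b)\in\mathbb R^{n_2}_+ .
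\end{aligned}\tag{1}
$$

The data are rational, $c,d,b^0\ge0$, and the problem is assumed feasible. This is the model of Bertsimas and Goyal [5, Sect. 5.1] with no sign restriction on the matrices. Negative entries arise, for instance, from flow conservation and capacity constraints. We write $A$ and $B$ for the stacked matrices and $N$ for the length of the instance, with all matrix entries listed. A feasible solution has *ratio* $\rho$ if its worst-case cost is at most $\rho\cdot z_{Adapt}(\mathcal U)$.

We consider three families of uncertainty sets, and associate an exponent $\gamma$ with each.

| Family | Set $\mathcal U\subseteq\mathbb R^k_+$ | $\gamma$ |
|---|---|---|
| Budget sets | $\{b\in[0,1]^k:\sum_i b_i\le r\}$, with $r\in\{1,\dots,k\}$ | $1/3$ |
| $\ell_p$ balls, $1<p<\infty$ fixed | $\{b\ge0:\sum_i b_i^p\le1\}$ | $(p-1)/p^2$ |
| Polytopes | given by rational inequalities, possibly with auxiliary variables | $1/2$ |

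Circuits are Boolean with fan-in at most two. Numbers are written in fixed-point binary, with length polynomial in $N$.

**Definition 1** A circuit *evaluates* a policy $y(\cdot)$ if, given $b\in\mathcal U$ with coordinates that are multiples of $2^{-N}$, it returns each coordinate of $y(b)$ to within $2^{-N}$. A family *admits parallel policies with ratio* $\rho$ if every instance has a solution with ratio $\rho$ whose policy is evaluated by a circuit of depth $(\log N)^{O(1)}$.

The circuit may depend on the instance in any way, and the effort of finding it is not counted. Sums, products and comparisons of polynomially many numbers have polylogarithmic depth. Hence the following rules are parallel when their coefficients have polynomial length:

- polynomials with polynomial degree and polynomially many terms;
- piecewise affine rules with polynomially many explicitly described pieces;
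- ReLU networks of polynomial size with polylogarithmically many layers, which can have exponentially many pieces.

Our lower bounds use the standard conjecture that efficient computation cannot always be parallelized, in the following non-uniform form.

**Assumption 1** Some language decidable in polynomial time has no family of circuits of polylogarithmic depth.

Bertsimas and Goyal [5] prove that affine policies have ratio $O(\sqrt k)$ under sign conditions on the matrices, and that the exponent cannot be lowered for affine policies. They close by asking about polynomial, piecewise affine and other tractable policies. Bertsimas and Bidkhori [4] refine the upper bound in terms of the geometry of $\mathcal U$. Ben-Tal, El Housni and Goyal [2] give a piecewise affine threshold policy with ratio $O(k^{(p-1)/p^2})$ for $\ell_p$ balls and $O(\min\{r,k/r\})$ for budget sets. The second bound is $\Theta(\sqrt k)$ at its worst. They show that dominating a budget set by a polytope with polynomially many vertices cannot improve this exponent. We know of no better published guarantee for budget sets when $B$ has arbitrary signs.

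The case $B\ge0$ is easier. Affine policies then have logarithmic ratio on budget sets [9] and polylogarithmic ratio on packing polytopes [8]. Moreover, the second stage is then a covering program, which can be approximated in parallel [15]. The hardness result of Feige et al. [10] concerns the offline computation of $z_{Adapt}$, and does not restrict which policies exist.

Linear programming is P-complete [7]. The work closest to our lower bounds is by Kalai, Raz and Regev [13]. Using the no-signaling proofs of [14], they show that approximating the value of a linear program over a fixed polytope is P-complete under quasi-polynomial reductions. Our bound for polytopes is a quantitatively sharp statement of this kind. Budget sets and balls raise a further difficulty. When the reduction may choose $\mathcal U$, it can leave out the expensive right hand sides. When $\mathcal U$ is prescribed, every point of it must be cheap, including the points that encode no computation.

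Our results are the following.

1. **(Upper bound for budget sets)** Budget sets admit parallel policies with ratio $O((k\log N)^{1/3})$, unconditionally. The policy combines stored solutions with coefficients of both signs, which is how it avoids the barrier of [2]. This is an existence result: the stored solutions are derived from an optimal fully-adaptable solution.

2. **(Lower bounds)** Under Assumption 1, none of the three families admits parallel policies with ratio $k^{\gamma-\delta}(\log N)^{O(1)}$, for any $\delta>0$. Thus the best exponent is attained by our policy for budget sets, by the threshold policy of [2] for balls, and by affine policies for polytopes. The hard instances have quasi-polynomially many variables and constraints in $k$, and the hard budget is $r=k^{2/3}$.

3. **(Typical scenarios)** Under the same assumption, the lower bounds persist if the policy may violate constraints slightly and has to succeed only with probability $1/N$ under a suitable distribution of scenarios.

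4. **(Necessity of the assumption)** If Assumption 1 is false, all three families admit parallel policies with ratio 2. Each lower bound is therefore equivalent to the assumption.

Section 2 adapts the known upper bounds to (1) and proves the fourth result. Section 3 gives the policy for budget sets. Section 4 states the lower bounds and constructs the hard instances. Section 5 bounds their optimal cost and completes the proofs.

Throughout, $[k]=\{1,\dots,k\}$, $e$ is the vector of ones, $e_i$ is a unit vector, and $\log$ has base two.

## 2 Parallel policies for polytopes and norm balls

In this section, we record the upper bounds that our lower bounds will match. Parts (i) and (ii) below are essentially due to [5] and [2]. We include short proofs because (1) has no sign conditions.

**Theorem 1**

(i) *Polytopes admit parallel policies with ratio $3\sqrt k$, and these can be taken affine.*

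(ii) *The $\ell_p$ balls admit parallel policies with ratio $2k^{(p-1)/p^2}$.*

(iii) *If Assumption 1 is false, all three families admit parallel policies with ratio 2.*

**Lemma 1** *There is an optimal solution $x^*,y^*(\cdot)$ with all entries at most $2^{N^{O(1)}}$. There is also a solution with ratio 2 whose first stage is rational, of length $N^{O(1)}$.*

*Proof* We use the standard size bounds for rational polyhedra [17]. The cone $\{(w_0,w)\ge0:B^Tw\le w_0d\}$ is generated by finitely many integer vectors of polynomial length. For each generator, let $\pi_w=\max_{b\in\mathcal U}w^T(b,b^0)$. This number is either zero or between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. By Farkas' lemma,

$$z_{Adapt}(\mathcal U)=\min\{c^Tx+\zeta:\ x,\zeta\ge0,\ \ w_0\zeta+w^TAx\ge\pi_w\text{ for all generators}\}.$$

Basic optimal solutions of this program and of the second-stage programs give the first claim. For the second, round each positive $\pi_w$ up to a power of two. The optimum at most doubles, and basic solutions become rational with polynomial length. □

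Fix such an optimal solution and let $\zeta^*=\max_bd^Ty^*(b)$. Let $M=m+n_2+1$, and let $\psi_1,\dots,\psi_M$ be the coordinates of the affine map

$$y\mapsto\big(A_1x^*+B_1y,\ \ A_2x^*+B_2y-b^0,\ \ y,\ \ \zeta^*-d^Ty\big).$$

Then $\psi_j(y^*(b))\ge0$ for all $j$, and $\psi_i(y^*(b))\ge b_i$ for $i\le k$. The next lemma is immediate, since $b^0\ge0$.

**Lemma 2** *Let $\rho\ge1$. Suppose that, for every $b\in\mathcal U$, we have $\psi_j(\hat y(b))\ge0$ for all $j$ and $\psi_i(\hat y(b))\ge b_i/\rho$ for $i\le k$. Then $(\rho x^*,\rho\hat y(\cdot))$ is feasible and has ratio $\rho$.*

*Proof of Theorem 1* (i) Let $\beta^i\in\mathcal U$ maximize the $i$th coordinate, with value $\mu_i$. Coordinates with $\mu_i=0$ can be ignored. Lemmas 9 and 10 of [5] give a set $J\subseteq[k]$ and at most $2\sqrt k$ points $u^h\in\mathcal U$ such that

$$\sum_{i\in J}b_i/\mu_i\le\sqrt k\quad(b\in\mathcal U),\qquad \sum_hu^h_i\ge\mu_i\quad(i\notin J).$$

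Let $\hat y(b)$ be the convex combination with weight $1/(3\sqrt k)$ on each $y^*(u^h)$, weight $b_i/(3\sqrt k\mu_i)$ on $y^*(\beta^i)$ for $i\in J$, and the remaining weight on $y^*(\beta^1)$. Lemma 2 applies with ratio $3\sqrt k$.

(ii) Let $\tau=k^{-1/p^2}$ and $\rho=k^{(p-1)/p^2}$. On $\mathcal U$ we have $\sum_i(b_i-\tau)_+\le\tau^{1-p}=\rho$. Put weight $1/2$ on $y^*(k^{-1/p}e)$, weight $(b_i-\tau)_+/(2\rho)$ on $y^*(e_i)$, and the remaining weight on $y^*(0)$. Since $k^{-1/p}=\tau/\rho$, Lemma 2 applies with ratio $2\rho$.

By Lemma 1, both policies can be evaluated from polynomially many digits of their coefficients, so they are parallel.

(iii) Fix the rational first stage of Lemma 1. An optimal second stage is a polynomial-time function of $b$ and the fixed data. If Assumption 1 is false, each of its bits has a circuit of polylogarithmic depth. □

## 3 A cube-root performance guarantee for budget sets

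In this section, we construct a parallel policy that improves the square-root bound for budget sets.

**Theorem 2** *Budget sets admit parallel policies with ratio $26\lceil(k\ln M)^{1/3}\rceil$, where $M=m+n_2+1$.*

Let $\rho=\lceil(k\ln M)^{1/3}\rceil$. If $r>\rho^2$, then $k/r\le\rho$, and the constant policy $\hat y=y^*((r/k)e)$ suffices. We therefore assume $r\le\rho^2$.

The policy starts from an average solution and adds a correction for each demand. Corrections use up slack. We show that each slack is sensitive to only a limited number of demands. When too many of those demands occur together, a stored solution serves them.

Draw $i_1,\dots,i_r$ independently and uniformly from $[k]$, and let $\xi\in\mathcal U$ be the indicator vector of $\{i_1,\dots,i_r\}$. Let $\xi^j$ be a value of $\xi$ that maximizes $\psi_j(y^*(\xi))$. Define

$$\bar y=\mathbb E\,y^*(\xi),\qquad y^i=\mathbb E[y^*(\xi)\mid i_1=i],\qquad y^\circ=\frac1M\sum_{j=1}^My^*(\xi^j).$$

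Note that $\psi_i(y^i)\ge1$. Put

$$\sigma_j=\psi_j(\bar y)+\psi_j(y^\circ),\qquad \eta_{ij}=\frac{\psi_j(\bar y)-\psi_j(y^i)}{\sigma_j}\le1.$$

If $\sigma_j=0$, the numerator vanishes as well, and we set $\eta_{ij}=0$.

The next lemma is a one-sided form of Chang's inequality. We prove it by the entropy method of [12].

**Lemma 3** *For every $j$, $\ \sum_i(\eta_{ij})_+^2\le 2k\ln M/r$.*

*Proof* Assume $\sigma_j>0$ and let $Y=\psi_j(y^*(\xi))/\sigma_j$. Then $0\le Y\le M$ and $\lambda=\mathbb EY\in(0,1]$. The distribution on $[k]^r$ with density $Y/\lambda$ has relative entropy at most $\ln(M/\lambda)$ with respect to the uniform distribution.

Each of its $r$ marginals has density $u_i=1-\eta_{ij}/\lambda$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Also, $u\ln u-u+1\ge(1-u)_+^2/2$ for $u\ge0$. Hence

$$\ln\frac M\lambda\ \ge\ \frac rk\sum_i(u_i\ln u_i-u_i+1)\ \ge\ \frac{r}{2k\lambda^2}\sum_i(\eta_{ij})_+^2 .$$

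Finally, $\lambda^2\ln(M/\lambda)$ is increasing on $(0,1]$, so it is at most $\ln M$. □

Define $a^j\in[0,1]^k$ as follows. If $\eta_{ij}>\rho/r$, let $a^j_i$ be $\eta_{ij}$ rounded up to a multiple of $1/r$. Otherwise let $a^j_i=0$. Then $a^j_i\le2(\eta_{ij})_+^2\,r/\rho$, so Lemma 3 gives

$$\eta_{ij}\le\rho/r+a^j_i,\qquad \sum_ia^j_i\le4\rho^2.\tag{2}$$

With $R=4\rho^2/r\ge1$, it follows that $a^j/R\in\mathcal U$.

Given $b\in\mathcal U$, round each coordinate up to a multiple of $1/k$. The result $\hat b\in[0,1]^k$ has sum at most $2r$.

**Lemma 4** *There are $g\in\mathbb R^k_+$ and $\alpha\in\mathbb R^M_+$ with*

$$g+\sum_j\alpha_ja^j\ge\hat b,\qquad g^Ta^j\le\rho\ \ (j\in[M]),\qquad \sum_j\alpha_j\le 2r/\rho.\tag{3}$$

*Proof* Maximize $e^Tg$ subject to $0\le g\le\hat b$ and $g^Ta^j\le\rho$ for all $j$. Take an optimal dual solution, and let $\alpha_j$ be the multiplier of the constraint $g^Ta^j\le\rho$. Strong duality gives $\rho\sum_j\alpha_j\le e^Tg\le2r$. If $g_i<\hat b_i$, the multiplier of the bound $g_i\le\hat b_i$ is zero. Dual feasibility then gives $\sum_j\alpha_ja^j_i\ge1\ge\hat b_i$. □

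We use the following theorem of Young [22]. Consider a feasible system of packing and covering inequalities, with non-negative data and non-negative variables. In polylogarithmic parallel time, with polynomially many processors, one can find a non-negative point that satisfies the covering inequalities and satisfies the packing inequalities within a factor of 2.

*Proof of Theorem 2* Apply Young's algorithm to (3), and then replace $g_i$ by $\min\{g_i,\hat b_i\}$. The covering inequalities still hold. By (2),

$$\sum_ig_i(\eta_{ij})_+\le\frac\rho r\cdot2r+2\rho=4\rho,\qquad R\sum_j\alpha_j\le16\rho.\tag{4}$$

Define $\hat y(b)$ by

$$26\rho\,\hat y(b)=5\rho(\bar y+y^\circ)+\sum_ig_i(y^i-\bar y)+R\sum_j\alpha_j\,y^*(a^j/R)+\Big(16\rho-R\sum_j\alpha_j\Big)y^\circ .$$

The coefficients on the right sum to $26\rho$. Therefore $26\rho\,\psi_j(\hat y(b))$ is the same combination of the values of $\psi_j$.

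The first two terms contribute $\sigma_j(5\rho-\sum_ig_i\eta_{ij})$, which is non-negative by (4). For $j\le k$, we separate the summand $i=j$ and use $\psi_j(y^j)\ge1$. This shows that the first two terms contribute at least

$$\sigma_j(5\rho-4\rho)+g_j(1-\sigma_j)\ge g_j .$$

The last two terms contribute a non-negative amount, which for $j\le k$ is at least $\sum_h\alpha_ha^h_j$. Thus $\psi_j(\hat y(b))\ge0$ for all $j$, and $26\rho\,\psi_j(\hat y(b))\ge\hat b_j\ge b_j$ for $j\le k$. Lemma 2 gives the ratio.

Evaluating the policy requires one rounding, one call to Young's algorithm and one linear combination of stored vectors. So the policy is parallel. □

## 4 Large gap instances for parallel policies

In this section, we state the lower bounds and construct the instances. Fix one of the three families, its exponent $\gamma$, and $0<\delta<\gamma$. Our instances have $A=0$ and $c=0$. We call a second-stage decision $y\ge0$ *good* for $b$ if it violates no constraint by more than $1/(8N)$ and

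$$d^Ty\le k^{\gamma-\delta}z_{Adapt}(\mathcal U).$$

**Theorem 3** *Suppose Assumption 1 holds. For every constant $C$, the family contains instances with arbitrarily large $k$ and with $\log N=O(\log^3k)$ that have the following property. For some distribution of $b$ on $\mathcal U$, every circuit of depth at most $(\log N)^C$ returns a good decision with probability less than $1/N$.*

*Consequently, the family does not admit parallel policies with ratio $k^{\gamma-\delta}(\log N)^{O(1)}$.*

We derive this from an unconditional reduction. The size of a circuit counts its inputs and gates.

**Theorem 4** *Let $f$ be a non-constant Boolean function with a circuit of size $s$, where $s$ is sufficiently large. There are an instance in the family and a finite set $\mathcal S\subseteq\mathcal U$ with the following properties.*

(i) *We have $A=0$, $c=0$ and $b^0=0$, and the entries of $B$ and $d$ lie in $\{0,\pm1\}$. Moreover, $\log k=\Theta(\log^2s)$ and $\log N=O(\log^5s)$.*

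(ii) *Suppose that, for every non-empty subset of $\mathcal S$, some circuit of depth $H$ returns good decisions on at least a $1/N$ fraction of that subset. Then $f$ has a circuit of depth $H+(\log s)^{O(1)}$.*

The idea is as follows. A scenario in $\mathcal S$ encodes many inputs of $f$, and the vector of their $f$-values is called its color. The second stage must certify, for every color, an upper bound on the correlation between $b$ and the encodings of that color. It pays the sum of these bounds. Any $b\in\mathcal U$ correlates with few colors, so the optimal cost is small. A cheap decision must therefore rule out many wrong colors, and this suffices to compute $f$. The main task is to make "correlates with few colors" provable by a small linear program, with almost no loss in the exponent.

### 4.1 Parameters and hash functions

Let $\varepsilon=\delta/11$, and let $n=2^L$ satisfy $s^2\le n<2s^2$. Put

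$$\ell=\lceil\log^3s\rceil,\quad D=\lceil L/\varepsilon\rceil,\quad q=n^{\lceil1/\varepsilon\rceil},\quad Q=q^D,\quad \Sigma=\{0,\dots,2^\ell-1\}.$$

Implied constants may depend on $\delta$ and $p$. We have $Q=2^{\Theta(\log^2s)}$. Since $s$ is large, each quantity of order $2^{O(\log^2s)}$ below is at most $2^{\ell/4}$, and each quantity of order $(\log s)^{O(1)}$ is at most $n/4$. Because $n^D\le Q^\varepsilon$ and $q^L\le Q^\varepsilon$, we have

$$\Delta:=n^{4D}q^L\le Q^{5\varepsilon},\qquad \Gamma:=Dn^{2D}q\Delta\le Q^{9\varepsilon}.\tag{5}$$

We need two standard properties of random functions, namely lossless expansion and list recovery (see [20]).

**Lemma 5** *There is a function $h:[q]\times\Sigma^{2D}\to\Sigma$ with the following property. For each $\Lambda\subseteq\Sigma$ with $|\Lambda|\le2^{\ell/2}$, there is a decoder $\phi:[q]\times\Lambda\to\Sigma^{2D}$ such that, for every $\omega\in\Sigma^{2D}$, at most $n$ values of $t$ satisfy*

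$$h(t,\omega)\in\Lambda\quad\text{and}\quad\phi(t,h(t,\omega))\ne\omega.\tag{6}$$

*Proof* Choose $h$ uniformly at random, and let $K=q2^{\ell/2}+1$. For a set $W$ of $j\le K$ strings, reveal the $qj$ pairs $(t,h(t,\omega))$, $\omega\in W$, one at a time. Each repeats an earlier pair with conditional probability at most $K2^{-\ell}$. So the probability of at least $nj$ repeats is at most

$$\binom{qj}{nj}(K2^{-\ell})^{nj}\le(qK2^{-\ell})^{nj}\le2^{-nj}.$$

There are at most $2^{2D\ell j}\le2^{(n-2)j}$ such sets. Hence we can fix $h$ so that every set $W$ of at most $K$ strings has at most $n|W|$ repeats.

Given $\Lambda$, let $S(\omega)$ be the set of pairs $(t,h(t,\omega))$ that lie in $[q]\times\Lambda$. Let $W^*=\{\omega:|S(\omega)|>n\}$. For $W\subseteq W^*$ with $|W|\le K$,

$$\Big|\bigcup_{\omega\in W}S(\omega)\Big|\ge\sum_{\omega\in W}(|S(\omega)|-n)\ge|W|.$$

The left side is at most $q|\Lambda|\le K-1$. Thus $|W^*|\le q|\Lambda|$, and the inequality holds for all $W\subseteq W^*$. By Hall's theorem, we can assign to each $\omega\in W^*$ all but $n$ elements of $S(\omega)$, with no element assigned twice. Let $\phi$ map these elements to $\omega$, and define it arbitrarily elsewhere. □

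For a function $g:[R]\times\Sigma^D\to[V]$ and a set $S\subseteq[R]\times[V]$, call $\omega$ *heavy for* $S$ if

$$|\{t:(t,g(t,\omega))\in S\}|>n(1+|S|/V).$$

**Lemma 6** *For all positive integers $R,V\le2^\ell$, there is a function $g$ for which every $S$ has at most $|S|$ heavy strings.*

*Proof* Choose $g$ uniformly at random. The count above is a sum of independent indicators with mean $|S|/V$. By Chernoff's bound, $\omega$ is heavy for $S$ with probability at most $2^{-n}$, and these events are independent for different $\omega$. The probability that some $S$ of size $j\ge1$ has at least $j$ heavy strings is at most $(RV2^{D\ell}2^{-n})^j\le4^{-j}$. These bounds sum to less than one. The empty set has no heavy strings. □

### 4.2 Local distributions

Regard $z\in\{0,1\}^n$ as $\ell$ inputs $z^1,\dots,z^\ell$ of $f$, followed by unused bits. The *color* of $z$ is

$$F(z)=(f(z^1),\dots,f(z^\ell))\in\{0,1\}^\ell.$$

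Every color occurs, since $f$ is not constant. After adding unused gates, $F$ has a circuit with wires $u_1,\dots,u_{2n}$ in topological order, where $u_i=z_i$ for $i\le n$.

We define two kinds of functions from $\{0,1\}^n$ to $\Sigma$. Together with the wires, they are called *features*. Features that are equal as functions are identified.

*Fingerprints.* Let $\mathbb F$ be a prime field with $n^2\le|\mathbb F|\le2n^2$, viewed as a subset of $\Sigma$. For $0\le\tau\le2n$ and $\alpha\in\mathbb F^{L+1}$, label a complete binary tree with $2n$ leaves. Leaf $i$ has label $u_i$ if $i\le\tau$, and label $0$ otherwise. A node at height $j$ has label (left child) $+\ \alpha_j\cdot$ (right child). All labels are features. The root label is denoted $\Phi_{\tau,\alpha}$.

*Streams.* For $t=(t_1,\dots,t_D)\in[q]^D$, each node $\nu$ of a complete binary tree with $n$ leaves carries features $X_{\nu,0},\dots,X_{\nu,D}$. At leaf $i$, all of them equal $z_i$. At an internal node, $X_{\nu,0}=0$ and

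$$X_{\nu,j}=h(t_j,\omega_{\nu,j}),\qquad j=1,\dots,D.$$

Here the *block* $\omega_{\nu,j}\in\Sigma^{2D}$ lists the symbols of the two children at times $0,\dots,j-1$, with each list padded by zeros to length $D$. We write $X_1,\dots,X_D$ for the symbols at the root, suppressing $t$. The feature $X_{\nu,j}$ depends on $t$ only through $t_1,\dots,t_j$.

There are $2^{O(\log^2s)}$ features. We relax the set of inputs of a given color in the manner of Sherali and Adams [19].

**Definition 2** A *$\kappa$-local distribution $\mu$ of color $a$* assigns to every set $W$ of at most $\kappa$ features a probability distribution on the tuples $\{W(z):F(z)=a\}$. These distributions must agree under taking marginals.

An event $E$ described by at most $\kappa$ features has a well-defined probability $\mu(E)$. A relation among at most $\kappa$ features that holds for all inputs of color $a$ has probability one. Conditioning on an event of positive probability described by $j$ features gives a $(\kappa-j)$-local distribution of the same color.

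The next lemma says that a local distribution cannot imitate an input of another color. A gate-by-gate argument would double the error at every gate. The idea of avoiding this with an algebraic encoding of the partial computation comes from [14].

**Lemma 7** *Let $\mu$ be $(L+5)$-local of color $a$, and let $z^*\in\Sigma^n\setminus F^{-1}(a)$. Then $\sum_{i=1}^n\mu(z_i\ne z_i^*)\ge1/2$.*

*Proof* This is clear if $z^*$ is not Boolean. Otherwise, call a feature *right* when it takes its value at $z^*$, and *wrong* when it does not. Let $\epsilon_0=(L+1)/|\mathbb F|$. We first show that, for uniformly random $\alpha$,

$$\mathbb E_\alpha\,\mu(u_i\text{ wrong},\ \Phi_{\tau,\alpha}\text{ right})\le\epsilon_0\qquad(i\le\tau).\tag{7}$$

On this event, some node on the path from leaf $i$ to the root is right and has a wrong child. Consider the node at height $j$. The distribution of its two children does not depend on $\alpha_j$. For each outcome with a wrong child, at most one value of $\alpha_j$ makes the node right. Summing over the $L+1$ heights proves (7).

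Let $w_\tau=\mathbb E_\alpha\mu(\Phi_{\tau,\alpha}\text{ wrong})$, so that $w_0=0$. The difference $\Phi_{\tau,\alpha}-\Phi_{\tau-1,\alpha}$ is a fixed multiple of $u_\tau$. Hence $w_\tau\le w_{\tau-1}+\mu(z_\tau\ne z^*_\tau)$ for $\tau\le n$.

A gate is right whenever its inputs are right. So (7), applied with $\tau-1$, gives $w_\tau\le w_{\tau-1}+2\epsilon_0$ for $\tau>n$. Since $F(z^*)\ne a$, some output wire is wrong with probability one, and (7) gives $w_{2n}\ge1-\epsilon_0$. The sum in the lemma is therefore at least $1-(2n+1)\epsilon_0\ge1/2$. □

From now on, let $\kappa=10D^2$. The following lemma is the main step. For any small set of symbols and almost every color, the root stream leaves that set at a rate of nearly $1-1/q$ per step.

**Lemma 8** *Let $\Lambda\subseteq\Sigma$ with $|\Lambda|\le2^{\ell/4}$. For all but at most $2^{\ell/2}$ colors $a$, every $\kappa$-local distribution $\mu$ of color $a$ satisfies*

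$$\mathbb E_t\,\mu(X_1,\dots,X_j\in\Lambda)\le\Delta q^{-j},\qquad j=0,\dots,D,\tag{8}$$

*where $t$ is uniform on $[q]^D$.*

*Proof* Let $\Lambda_0=\Lambda$. For $i=0,\dots,L-1$, let $\phi_i$ be the decoder of Lemma 5 for $\Lambda_i$, and let $\Lambda_{i+1}$ be the set of symbols that occur in the values of $\phi_i$. The lemma applies because $|\Lambda_i|\le(2Dq)^L|\Lambda|\le2^{\ell/2}$.

An internal node $\nu$ at depth $i$ has a *fault at time $\tau$* if (6) holds for $\Lambda_i$, $\phi_i$, the seed $t_\tau$ and the block $\omega_{\nu,\tau}$. Denote this event by $\mathcal F_{\nu,\tau}$. It is described by at most $2D$ features.

We next define the exceptional colors. Take a set of times $J=\{j_0>\dots>j_{L-1}\}\subseteq[D]$, seeds $(t_\tau)_{\tau\in J}$, and a symbol $\sigma\in\Lambda$. Put $j_L=0$, and label the root with $\sigma$. If a node at depth $i$ has label $\sigma'\in\Lambda_i$, read $\phi_i(t_{j_i},\sigma')$ as a block, and label each child with its entry for time $j_{i+1}$. The leaf labels form a *candidate* $z^*\in\Sigma^n$.

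There are at most $(Dq)^L|\Lambda|\le2^{\ell/2}$ candidates. Let $a$ be a color that is not the color of any Boolean candidate, and let $\mu$ have color $a$. Inequality (8) is trivial for $j<L$, so let $j\ge L$.

*Claim 1* Fix $t$. Let $E$ be the intersection of $\{X_1,\dots,X_j\in\Lambda\}$ with at most $D$ fault events. For every $J\subseteq[j]$ of size $L$,

$$\mu(E)\le2n\sum_\nu\sum_{\tau\in J}\mu(E\cap\mathcal F_{\nu,\tau}).$$

Condition on $E$ and on a value $\sigma$ of $X_{j_0}$, where $j_0=\max J$. This uses at most $3D^2$ features, so the result $\mu'$ is $7D^2$-local. Let $z^*$ be the candidate given by $J$, $t$ and $\sigma$. By Lemma 7, $1\le2\sum_i\mu'(z_i\ne z_i^*)$.

Consider a path $\nu_0,\dots,\nu_L$ from the root to a leaf. The label of $\nu_0$ equals $X_{\nu_0,j_0}$. Suppose the label of $\nu_i$ equals $X_{\nu_i,j_i}$ and $\nu_i$ has no fault at time $j_i$. Then the decoder returns the true block, so the label of $\nu_{i+1}$ equals $X_{\nu_{i+1},j_{i+1}}$. Hence, if $z$ and $z^*$ differ at the leaf, some $\mathcal F_{\nu_i,j_i}$ occurs.

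This implication involves at most $2DL+1$ features, so it holds under $\mu'$. Summing over the $n$ leaves gives $1\le2n\sum_\nu\sum_{\tau\in J}\mu'(\mathcal F_{\nu,\tau})$. Multiplying by the probability of the conditioning event and summing over $\sigma$ proves the claim.

*Claim 2* For any internal nodes $\nu_1,\dots,\nu_i$ and times $\tau_1<\dots<\tau_i$,

$$\mathbb E_t\,\mu(\mathcal F_{\nu_1,\tau_1}\cap\dots\cap\mathcal F_{\nu_i,\tau_i})\le(n/q)^i.$$

Fix the seeds before time $\tau_i$. They determine the first $i-1$ events and the joint distribution of all $i$ blocks. For each outcome of the last block, at most $n$ values of $t_{\tau_i}$ cause a fault. The claim follows by induction on $i$.

Now start from the event $\{X_1,\dots,X_j\in\Lambda\}$ and apply Claim 1 repeatedly. For each term, take $J$ to be the first $L$ times in $[j]$ that its faults have not yet used. This is possible for $j-L+1$ rounds, and the choices do not depend on $t$. Each round contributes a factor $2n$ and multiplies the number of terms by at most $nL$. Every final term has $j-L+1$ faults at distinct times. By Claim 2, the left side of (8) is at most

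$$(2n^3L/q)^{j-L+1}\le n^{4D}q^{L-j}=\Delta q^{-j}.\qquad\square$$

### 4.3 The instance

An *encoding* is a map $\chi:\{0,1\}^n\to\{0,1\}^k$ with two properties. Each coordinate is a function of the root stream $X_1,\dots,X_D$ for one value of $t$. Each vector $\chi(z)$ has the same number $T$ of ones. We choose the encodings in Sect. 5, always with $Q\le k\le Q^{O(1)}$.

For $b\ge0$, let

$$Z_a(b)=\max\Big\{\sum_ib_i\,\mu(\chi_i=1):\ \mu\text{ is }\kappa\text{-local of color }a\Big\}.$$

List the probabilities of all tuples in a vector $\mu\ge0$. The marginal conditions read $E_a\mu=0$ and $\mu_\emptyset=1$, and the objective is $b^TG_a\mu$. The matrices $E_a$ and $G_a$ have entries in $\{0,\pm1\}$. This program is feasible and bounded, so duality gives

$$Z_a(b)=\min\{\zeta:\ E_a^Tw+\zeta e_\emptyset\ge G_a^Tb\}.$$

Our instance has second-stage variables $\hat b,\zeta_a,w_a^+,w_a^-\ge0$, cost $\sum_a\zeta_a$, and constraints

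$$\hat b\ge b,\qquad E_a^T(w_a^+-w_a^-)+\zeta_ae_\emptyset-G_a^T\hat b\ge0\quad\text{for every color }a.\tag{9}$$

This is of the form (1), with $2^{O(\kappa\ell)}=2^{O(\log^5s)}$ variables and constraints. Each $Z_a$ is non-negative, monotone and convex. Hence

$$z_{Adapt}(\mathcal U)=\max_{b\in\mathcal U}\sum_aZ_a(b).$$

For $b\in[0,1]^k$ we have $Z_a(b)\le k$. So the exceptional colors of Lemma 8 contribute at most $2^{\ell/2}k\le2^\ell$ to this sum.

## 5 The optimal cost of the large gap instances

In this section, we choose for each family an encoding $\chi$, a set $\mathcal U$ and a scale $\theta$ such that $\theta\chi(z)\in\mathcal U$ for all $z$. We then show that

$$z_{Adapt}(\mathcal U)\le2^{\ell+1}\,\Gamma\,T/Q.\tag{10}$$

### 5.1 Budget sets

Take $g$ from Lemma 6 with $R=V=Q$. The coordinates are the triples $(t,t',v)\in[q]^D\times[Q]\times[Q]$. Set $\chi(z)_{t,t',v}=1$ when $g(t',(X_1,\dots,X_D))=v$. Thus $k=Q^3$ and $T=Q^2$. Let $\mathcal U$ be the budget set with $r=Q^2$, and let $\theta=1$.

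**Lemma 9** *Inequality (10) holds for this budget set.*

*Proof* By convexity, it suffices to consider the indicator vector $b$ of a set $S$ with $|S|\le Q^2$. Let $S_t=\{(t',v):(t,t',v)\in S\}$. Let $\Lambda$ consist of the symbols of all strings that are heavy for some $S_t$. Then $|\Lambda|\le DQ^2$, so Lemma 8 applies.

A string with a symbol outside $\Lambda$ is not heavy for any $S_t$. For a non-exceptional color $a$ and any $\mu$ of that color,

$$b^TG_a\mu\le\sum_t\Big(Q\,\mu(X_1,\dots,X_D\in\Lambda)+n\big(1+|S_t|/Q\big)\Big)\le Q\Delta+2nQ\le\Gamma Q.$$

Summing over all colors, including the exceptional ones, gives (10). □

### 5.2 Norm balls and polytopes

The previous encoding uses a fresh seed $t'$. To reach the exponents for balls and polytopes, we must reuse the seeds of the streams.

Let $V=\lceil q^{p-1}\rceil$ for the $\ell_p$ ball, and let $V=q$ for polytopes. Take $g$ from Lemma 6 with $R=q$. The coordinates are the pairs $(t,v)\in[q]^D\times[V]^D$. Set $\chi(z)_{t,v}=1$ when

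$$v_j=g\big(t_j,(X_1,\dots,X_{j-1},0,\dots,0)\big),\qquad j=1,\dots,D.\tag{11}$$

Thus $k=(qV)^D$ and $T=Q$. A *prefix* of length $j$ is a sequence $(t_1,v_1,\dots,t_j,v_j)$. The coordinates are the prefixes of length $D$.

A local distribution $\mu$ defines an ordinary random process. Draw $t$ uniformly, draw $(X_1,\dots,X_D)$ from the distribution that $\mu$ assigns to these features, and define $v$ by (11). Let $\pi_j$ be the resulting prefix of length $j$. By consistency of marginals, $t_{j+1}$ is uniform conditionally on $t_1,\dots,t_j$ and $X_1,\dots,X_j$.

**Lemma 10** *Let $\beta$ be a non-negative function on prefixes that equals $b$ on prefixes of length $D$. Let $\Lambda\subseteq\Sigma$. Suppose that, for every prefix $\pi$ of length less than $D$ and every $\omega\in\Sigma^D\setminus\Lambda^D$,*

$$\sum_{\tau\in[q]}\beta(\pi,\tau,g(\tau,\omega))\le n^2\beta(\pi).\tag{12}$$

*Then every $\kappa$-local distribution $\mu$ of color $a$ satisfies*

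$$b^TG_a\mu\le n^{2D}\sum_{j=1}^Dq^j\,\mathbb E\big[\beta(\pi_j)\,\mathbf 1\{X_1,\dots,X_{j-1}\in\Lambda\}\big].\tag{13}$$

*Proof* Let $Y_j=q^j\beta(\pi_j)$, so that $b^TG_a\mu=\mathbb EY_D$. Let $\iota$ be the first index with $X_\iota\notin\Lambda$, and set $\iota=D$ if there is none. For $i<D$, on the event $\iota\le i$, (12) gives

$$\mathbb E[Y_{i+1}\mid t_1,\dots,t_i,X_1,\dots,X_i]\le n^2Y_i.$$

Hence $\mathbb E[Y_D\mathbf 1\{\iota=j\}]\le n^{2D}\,\mathbb E[Y_j\mathbf 1\{\iota=j\}]$. The event $\iota=j$ implies $X_1,\dots,X_{j-1}\in\Lambda$. Summing over $j$ proves (13). □

For the ball, let $\theta$ be the power of two in $(Q^{-1/p}/2,\ Q^{-1/p}]$. Then $\theta\chi(z)\in\mathcal U$ for all $z$.

**Lemma 11** *Inequality (10) holds for the $\ell_p$ ball.*

*Proof* Let $b\in\mathcal U$. Define $\beta(\pi)$ as the $\ell_p$ norm of $b$ on the coordinates that extend $\pi$. For a prefix $\pi$ of length less than $D$ and for $i=1,\dots,\log q$, put

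$$S_{\pi,i}=\{(\tau,v):\ 2^{-i}\beta(\pi)<\beta(\pi,\tau,v)\le2^{1-i}\beta(\pi)\}.$$

Let $\Lambda$ consist of the symbols of all strings that are heavy for some $S_{\pi,i}$. Then $|\Lambda|\le D^2k$, so Lemma 8 applies.

We verify (12). Since $\beta(\pi)^p=\sum_{\tau,v}\beta(\pi,\tau,v)^p$, we have $|S_{\pi,i}|\le\min\{2^{ip},qV\}$. Together with $V\ge q^{p-1}$, this gives

$$|S_{\pi,i}|\le2^i(qV)^{1-1/p}\le2^iV.$$

If $\omega\notin\Lambda^D$, then $\omega$ is not heavy for $S_{\pi,i}$. So the terms of (12) that lie in $S_{\pi,i}$ sum to at most $2^{1-i}\beta(\pi)\,n(1+2^i)\le3n\beta(\pi)$. Each term that lies in none of these sets is at most $\beta(\pi)/q$. The total is at most $(1+3n\log q)\beta(\pi)\le n^2\beta(\pi)$.

Each prefix of length $j$ has probability at most $q^{-j}$, so $\mathbb E\beta(\pi_j)^p\le q^{-j}$. For a non-exceptional color, Hölder's inequality and (8) bound the $j$th summand of (13) by

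$$q^j\cdot q^{-j/p}\cdot(\Delta q^{1-j})^{1-1/p}\le q\Delta .$$

Thus $Z_a(b)\le\Gamma$. Summing over all colors gives (10). □

For polytopes, let $\theta=1$ and

$$\mathcal U=\Big\{b\in[0,1]^k:\ \sum_aZ_a(b)\le2^{\ell+1}\Gamma\Big\}.$$

This set is described by (9) together with a bound on the cost and the bounds on $b$. It satisfies (10) by definition. It remains to check that it contains the encodings.

**Lemma 12** *This polytope contains $\chi(z^*)$ for every $z^*\in\{0,1\}^n$.*

*Proof* Let $b=\chi(z^*)$. Set $\beta(\pi)=1$ if the entries of $\pi$ satisfy (11) at $z^*$, and $\beta(\pi)=0$ otherwise. For each $\pi$ of length less than $D$ with $\beta(\pi)=1$, the set $\{(\tau,v):\beta(\pi,\tau,v)=1\}$ has $q=V$ elements.

Let $\Lambda$ consist of the symbols of the strings that are heavy for these sets. Then $|\Lambda|\le D^2k$, and (12) holds because $2n\le n^2$. For a non-exceptional color, (8) and $\beta\le1$ bound each summand of (13) by $q\Delta$. So $Z_a(b)\le\Gamma$, and summing over all colors proves the lemma. □

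### 5.3 From a policy to a circuit

The last lemma turns the ability to exclude colors into a circuit for $f$. It combines Yao's hybrid argument [21] with the minimax theorem. Related statements are known for membership comparable sets [16].

**Lemma 13** *Suppose that a circuit of depth $H'$ maps every $z$ to the indicator vector of a set $\mathcal L(z)$ of colors, with $F(z)\in\mathcal L(z)$ and $|\mathcal L(z)|\le2^{\ell-1}$. Then $f$ has a circuit of depth $H'+O(\log s)$.*

*Proof* Fix any distribution on the inputs of $f$. Draw $z^1,\dots,z^\ell$ independently from it, set the unused bits to zero, and draw independent uniform bits $a_1,\dots,a_\ell$. Let $P_i$ be the probability that

$$(f(z^1),\dots,f(z^i),a_{i+1},\dots,a_\ell)\in\mathcal L(z).$$

Then $P_0\le1/2$ and $P_\ell=1$, so $P_i-P_{i-1}\ge1/(2\ell)$ for some $i$.

Predict $f(z^i)=a_i$ if $(f(z^1),\dots,f(z^{i-1}),a_i,\dots,a_\ell)\in\mathcal L(z)$, and predict $1-a_i$ otherwise. This is correct with probability $1/2+P_i-P_{i-1}$. We can fix all choices other than $z^i$ without lowering this probability. The predictor is then one output of the given circuit, possibly negated, with some inputs fixed.

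There are finitely many predictors of this form. By the minimax theorem, some distribution over them is correct on every input with probability at least $1/2+1/(2\ell)$. The function $f$ has at most $2^s$ inputs. By Hoeffding's inequality, the majority of some $O(\ell^2s)$ predictors equals $f$ everywhere. Majority has circuits of logarithmic depth. □

*Proof of Theorem 4* Use the instance (9) with the encoding and the set $\mathcal U$ chosen for the family. Let $\mathcal S=\{\theta\chi(z):z\in\{0,1\}^n\}$. Part (i) follows from the construction.

For budget sets and polytopes, $\theta Q=Q=k^\gamma$. For the ball, $k\le2^DQ^p$, and so $k^\gamma\le Q^\varepsilon Q^{1-1/p}\le2Q^\varepsilon\theta Q$. In all three cases, (5), (10) and $Q\le k$ give

$$k^{\gamma-\delta}z_{Adapt}(\mathcal U)\le4k^{10\varepsilon-\delta}\,2^\ell\theta T\le2^\ell\theta T/4\tag{14}$$

for large $s$. Also, $\theta T\ge1/2$.

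Call $y\ge0$ *acceptable* for $\theta\chi(z)$ if it violates no constraint by more than $1/(8N)$ and costs at most $2^\ell\theta T/4$. By (14), good decisions are acceptable. For an acceptable decision, let

$$\mathcal L(z)=\{a:\zeta_a\ge\theta T/2\}.$$

The cost bound gives $|\mathcal L(z)|\le2^{\ell-1}$.

To see that $F(z)\in\mathcal L(z)$, let $a=F(z)$ and let $\mu^z$ be the local distribution concentrated at $z$. It is a 0/1 vector with $E_a\mu^z=0$ and $G_a\mu^z=\chi(z)$. Add up the rows of (9) for color $a$ with weights $\mu^z$, and the rows $\hat b\ge\theta\chi(z)$ with weights $\chi(z)$. At most $N$ rows are used, so

$$\zeta_a\ge\theta T-1/8\ge\theta T/2 .$$

Now assume the hypothesis of (ii). Repeatedly choose a circuit that returns good decisions on a $1/N$ fraction of the scenarios not yet handled. Since $|\mathcal S|\le2^n$, at most $nN$ circuits handle all of $\mathcal S$.

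The map $z\mapsto\theta\chi(z)$ has depth $(\log s)^{O(1)}$. Indeed, it consists of $L$ layers of $h$, one layer of $g$, and comparisons. With the seeds fixed, each call of $h$ or $g$ is a function of $O(D\ell)$ bits, and so has depth $O(D\ell)$.

Given $z$, we compute $\theta\chi(z)$, run the chosen circuits side by side, select the first acceptable output, and form $\mathcal L(z)$. The total depth is $H+(\log s)^{O(1)}$. Lemma 13 completes the proof. □

*Proof of Theorem 3* By Assumption 1, for every constant $C'$ there are arbitrarily large $s$ and functions $f$ that have circuits of size $s$ but none of depth at most $(\log s)^{C'}$. Take $C'$ large in terms of $C$, and apply Theorem 4 with $H=(\log N)^C=O(\log^{5C}s)$. The conclusion of part (ii) fails, so its hypothesis fails for some non-empty subset of $\mathcal S$. The uniform distribution on that subset proves the first statement.

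Suppose the family admitted parallel policies with ratio $k^{\gamma-\delta}(\log N)^{O(1)}$. Use the first statement with $\delta/2$ in place of $\delta$. On its instances, this ratio is at most $k^{\gamma-\delta/2}$ for large $k$.

Subtract $2^{-N}$ from each output of the evaluating circuit, and replace negative values by zero. The resulting decision costs no more than $y(b)$, and it violates no constraint by more than $2N2^{-N}\le1/(8N)$. It is therefore good for every scenario in $\mathcal S$. For sufficiently large $C$, this contradicts the first statement. □

## 6 Conclusions

Under Assumption 1, we have determined the best exponent of $k$ that a policy of polylogarithmic depth can guarantee in problem (1), for three families of uncertainty sets. For general polytopes, no such policy improves on the square-root exponent of the affine policies of Bertsimas and Goyal. For $\ell_p$ balls, the single layer of thresholds in [2] already has the best exponent. For budget sets, the known exponent $1/2$ can be lowered to $1/3$ and no further. The lower bounds hold however much offline computation is used, and removing the assumption from any of them would prove it.

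Several questions remain. Our hard instances have quasi-polynomially many constraints, so the exponents refer to $k$ and not to $m$. We have not shown that the same exponents occur on instances of size polynomial in $k$. For budget sets, the matching lower bound uses $r=k^{2/3}$, and we leave open the exponent for smaller budgets, such as $r=\sqrt k$. Finally, Theorem 2 bounds the cost and the depth of a policy, but not the offline effort needed to find it.
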